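# A Sharp Bernstein Inequality for Bayesian Mixture Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian mixture algorithm predicts with the average of a class of hypotheses under a data-dependent posterior. Meir and Zhang (2003) bounded its generalization error in terms of the Lipschitz constant of the loss, the scale of the whole class, and a convex constraint such as the divergence from a prior. We show that two variances attached to the selected posterior suffice: the variance of its loss, and the variance of the hypotheses around their average. In the leading term, the Lipschitz constant multiplies only the second. The bound requires neither convexity nor smoothness of the loss, gives fast rates when the variances are small, and extends to other convex constraints and to unbounded functions with two moments. For monotone losses and the entropic constraint, its leading term is asymptotically optimal, including the constant, jointly in the two variances, the divergence and the confidence level. The proof replaces symmetrization by a comparison inequality for Poisson likelihood ratios.

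## 1. Introduction and Motivation

Bayesian procedures often predict by averaging over a posterior distribution. A frequentist guarantee for such a procedure should hold whether or not the underlying model is correct. It should also reflect what the posterior has learned. If the hypotheses carrying the posterior mass nearly agree, their average should be about as easy to assess as a single hypothesis.

Let $S=\{(X_i,Y_i)\}_{i=1}^n$ be drawn independently from a distribution $\mu$. An algorithm selects weights $\mathbf q$ on hypotheses $h_1,h_2,\ldots$ and predicts with $f_q=\sum_jq_jh_j$. Given a loss $\ell$, we wish to bound

$$\Gamma(\mathbf q)=L(f_q)-\hat L(f_q)=\mathbf E\,\ell(Y,f_q(X))-\frac1n\sum_{i=1}^n\ell(Y_i,f_q(X_i))$$

simultaneously for all $\mathbf q$. The main result of Meir and Zhang (2003, Theorem 10) does this for a $\kappa$-Lipschitz loss and a convex constraint $g(\mathbf q)$. When $g$ is the Kullback-Leibler divergence $D(\mathbf q\|\nu)$ from a prior $\nu$ (their Theorem 12), it gives, with probability at least $1-\delta$,

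$$\Gamma(\mathbf q)\le2\kappa\Delta_{\mathcal H}\sqrt{\frac{2\tilde g}{n}}+M\sqrt{\frac{4\log\log_s(s\tilde g/g_0)+2\log(1/\delta)}{n}}.\tag{1}$$

Here $\tilde g=s\max(D(\mathbf q\|\nu),g_0)$ with $s>1$ and $g_0>0$, $\Delta_{\mathcal H}^2=n^{-1}\mathbf E\sup_j\sum_ih_j(X_i)^2$, and $M$ is a sub-Gaussian constant for the envelope of the loss. Both $\Delta_{\mathcal H}$ and $M$ describe a whole class of predictors, and Meir and Zhang leave faster rates as an open issue.

Our main contribution, Theorem 7, gives in this case

$$\Gamma(\mathbf q)\le\sqrt{\frac{2\big(\sigma^2(\mathbf q)+\bar\kappa^2V(\mathbf q)\big)K}{n}}+\frac{bK}{n},\tag{2}$$

where

$$\sigma^2(\mathbf q)=\operatorname{Var}\ell(Y,f_q(X)),\qquad V(\mathbf q)=\mathbf E\sum_jq_j\big(h_j(X)-f_q(X)\big)^2 .$$

The quantity $K$ is $D(\mathbf q\|\nu)+\log(1/\delta)$ plus additive logarithmic terms that do not involve $n$, and $b$ is a range parameter. We have $\bar\kappa=\kappa$ for losses that are monotone in the prediction, and $\bar\kappa\le\sqrt2\kappa$ in general. The gain over (1) can be an arbitrarily large factor. The full theorem has one more free parameter, and after optimizing it the leading term matches a lower bound for monotone losses.

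Section 2 describes the framework and earlier work. Section 3 introduces a local measure of the curvature of a constraint. Section 4 proves the comparison inequality, and Section 5 deduces an exponential moment bound for general convex constraints. Section 6 contains the main theorem, its applications and the lower bounds. We conclude in Section 7, and defer two proofs to the appendices.

Logarithms are natural, and vectors are written in boldface. We write $Z=(X,Y)$, $m(a)=\int a\,dm$ for a measure $m$, and $\hat{\mathbf E}_n$ for the sample average. All functions of the data are assumed measurable.

## 2. The Bayesian Mixture Framework

Let $\mathcal H=\{h_j\}$ be countable, and let $\Pi$ be the probability simplex over $\mathcal H$ with the $\ell_1$ topology. We assume that $\underline h(x)=\inf_jh_j(x)$ and $\bar h(x)=\sup_jh_j(x)$ are finite for each $x$, and set $B(x)=\bar h(x)-\underline h(x)$. Each function $\ell_q(z)=\ell(y,f_q(x))$ is assumed integrable. We keep track of the upward and downward slopes of the loss separately.

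**Assumption 1** *There are functions $\kappa_+(z),\kappa_-(z)\in[0,\kappa]$ with $\kappa_+^2+\kappa_-^2\le\bar\kappa^2\le2\kappa^2$ such that, for $\underline h(x)\le t\le t'\le\bar h(x)$,*

$$-\kappa_-(z)(t'-t)\le\ell(y,t')-\ell(y,t)\le\kappa_+(z)(t'-t).$$

Every $\kappa$-Lipschitz loss satisfies this with $\bar\kappa=\sqrt2\kappa$. If $\ell(y,\cdot)$ is monotone, in a direction that may depend on $y$, we may take $\bar\kappa=\kappa$. This covers the hinge, logistic and ramp losses. The range of the problem will be measured by

$$R(z)=\sup_{\mathbf q}L(f_q)-\inf_{\mathbf q}\ell_q(z)+\kappa B(x).$$

For instance, $R$ is bounded above if $B$ is bounded and the loss is non-negative, however heavy its upper tail.

Variance-sensitive bounds are well understood for the Gibbs algorithm, which draws one hypothesis from $\mathbf q$ (McAllester, 1999; Catoni, 2007; Seldin et al., 2012; Tolstikhin and Seldin, 2013). They concern $\sum_jq_jL(h_j)$, which can differ from $L(f_q)$ by an amount of order $\kappa\sqrt{V(\mathbf q)}$ at every sample size. Applying them to pairs of hypotheses handles quadratic functions of $f_q$ (Germain et al., 2015; Masegosa et al., 2020). For general Lipschitz losses, the analysis of Kakade et al. (2008) retains, like (1), the product of $\kappa$ and a class-wide scale. Lemire Paquin et al. (2026) pass from Gibbs predictors to deterministic ones for Gaussian posteriors and smooth losses.

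The idea of treating the variance of a convex combination as a measure of its complexity is due to Koltchinskii and Panchenko (2005), whose work is the closest in spirit to ours. They obtain margin bounds for classification under entropy conditions, with logarithmic factors and unspecified constants. A different route to fast rates uses the flatness of the loss near its minimum (Langford et al., 2001; Srebro et al., 2010; Larsen and Schalburg, 2025). Those bounds and ours do not imply one another. To our knowledge, a bound of the form (2) for general Lipschitz losses has not appeared before, even with unspecified constants.

## 3. Convex Constraints and Their Local Curvature

**Assumption 2** *The function $g:\Pi\to[0,\infty]$ is convex and lower semicontinuous, and $\Pi_g=\{g<\infty\}$ is non-empty.*

Let $g^*(\mathbf r)=\sup_{\mathbf q\in\Pi}\{\langle\mathbf q,\mathbf r\rangle-g(\mathbf q)\}$ for bounded vectors $\mathbf r$. Meir and Zhang measure curvature by

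$$u_{g^*}(\mathbf t)=\sup_{\mathbf r}\left[\tfrac12g^*(\mathbf r+\mathbf t)+\tfrac12g^*(\mathbf r-\mathbf t)-g^*(\mathbf r)\right].$$

We need a version that may depend on the posterior. For $\mathbf q,\mathbf q'\in\Pi_g$, put $\mathbf q_\varepsilon=(1-\varepsilon)\mathbf q+\varepsilon\mathbf q'$ and define the Bregman divergence

$$D_g(\mathbf q',\mathbf q)=\lim_{\varepsilon\downarrow0}\frac{\varepsilon g(\mathbf q')+(1-\varepsilon)g(\mathbf q)-g(\mathbf q_\varepsilon)}{\varepsilon}\in[0,\infty].$$

**Definition 1** *A finite function $\omega(\mathbf q,x,s)\ge0$ is a* modulus *of $g$ if, for every $x$ and every real $s$,*

*(i) $s\,(f_{q'}(x)-f_q(x))\le D_g(\mathbf q',\mathbf q)+\omega(\mathbf q,x,s)$ for all $\mathbf q,\mathbf q'\in\Pi_g$;*

*(ii) $\mathbf q\mapsto\exp\{sf_q(x)+\omega(\mathbf q,x,s)\}$ is convex and continuous.*

The following examples, in which $\mathbf h=(h_1,h_2,\ldots)$, are verified in Appendix A.

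**Lemma 2** *Each of the following is a modulus.*

*(a) For any $g$, the function $2u_{g^*}(s\mathbf h(x))$.*

*(b) For $g=D(\cdot\|\nu)$, the function $\log\sum_jq_je^{s(h_j(x)-f_q(x))}$.*

*(c) For $g$ that is $1$-strongly convex in a norm $\|\cdot\|$, the function $s^2\|\mathbf h(x)\|_*^2/2$, provided the dual norm is finite.*

## 4. A Comparison Inequality for Poisson Likelihood Ratios

The proof of (1) removes the loss by symmetrization and contraction (Ledoux and Talagrand, 1991). That step discards the variance of the loss. We instead compare normalized exponentials, whose normalizing constants retain it.

Let $\xi$ be a Poisson process with finite intensity measure $m$. For a function $a$ with $m(e^a)<\infty$, define the likelihood ratio

$$\mathcal E(\xi,a)=\exp\{\xi(a)-m(e^a-1)\}.$$

We give each point $z_l$ of $\xi$ an independent uniform arrival time $\tau_l\in[0,1]$, and let $\xi_\tau$ consist of the points that have arrived by time $\tau$.

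Two standard facts will be used (Brémaud, 1981, Chapter VIII). Let $\rho_\tau(z)$ be predictable with $\mathbf E\int_0^1m(|\rho_\tau|)\,d\tau<\infty$. The compensation formula states that $\mathbf E\sum_l\rho_{\tau_l}(z_l)=\mathbf E\int_0^1m(\rho_\tau)\,d\tau$. If moreover $\rho\ge0$, then

$$\mathbf E\left[\exp\left\{-\int_0^1m(\rho_\tau-1)\,d\tau\right\}\prod_l\rho_{\tau_l}(z_l)\right]\le1.\tag{3}$$

**Theorem 3** *Let $\Theta$ be finite, let $w_\theta>0$, and let $a_\theta^i$, $i\in\{0,+,-\}$, be real functions with $m(e^{a^i_\theta})<\infty$. Suppose that whenever $a_\theta^0(z)>a_{\theta'}^0(z)$, there is an $i\in\{+,-\}$ such that*

$$a_\theta^0(z)-a_{\theta'}^0(z)\le a_\theta^i(z)-a_{\theta'}^i(z)\qquad\text{and}\qquad a^0_{\theta'}(z)\le a^i_{\theta'}(z).\tag{4}$$

*Then, for independent Poisson processes $\xi^0,\xi^+,\xi^-$ of intensity $m$,*

$$\mathbf E\max_\theta w_\theta\,\mathcal E(\xi^0,a_\theta^0)\le\mathbf E\max_\theta w_\theta\,\mathcal E(\xi^+,a_\theta^+)\,\mathcal E(\xi^-,a_\theta^-).$$

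**Proof** Multiply the weights by independent variables uniform on $[1,1+\eta]$. It suffices to prove the claim for these random weights and let $\eta\to0$. For $\boldsymbol\tau=(\tau_0,\tau_+,\tau_-)\in[0,1]^3$, set

$$W_\theta(\boldsymbol\tau)=w_\theta\prod_i\exp\{\xi^i_{\tau_i}(a_\theta^i)-\tau_i\,m(e^{a_\theta^i}-1)\},\qquad H(\boldsymbol\tau)=\mathbf E\max_\theta W_\theta(\boldsymbol\tau).$$

Uniformly in $\boldsymbol\tau$, the variable $W_\theta$ is bounded by the integrable variable $w_\theta e^{3m(1)}\prod_i\exp\{\xi^i(\max(a_\theta^i,0))\}$. For each fixed $\boldsymbol\tau$, the maximizer $\theta^*$ is almost surely unique.

Let only $\tau_i$ vary. Between arrivals, $\max_\theta W_\theta$ is absolutely continuous, with derivative $-W_{\theta^*}m(e^{a^i_{\theta^*}}-1)$ almost everywhere. An arrival at $z$ changes it to $\max_\theta W_\theta e^{a^i_\theta(z)}$. By the compensation formula, the increments of $H$ in this direction are integrals of $\mathbf E\,m(A_i)$, where

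$$A_i(z)=e^{a^i_{\theta^*}(z)}\left[\max_\theta W_\theta e^{a^i_\theta(z)-a^i_{\theta^*}(z)}-W_{\theta^*}\right]\ge0.$$

At any fixed $\boldsymbol\tau$, almost surely the $W_\theta$ are continuous and $\theta^*$ is locally constant. Since $A_i\le\sum_\theta W_\theta e^{a_\theta^i}$, dominated convergence shows that $\mathbf E\,m(A_i)$ is continuous in $\boldsymbol\tau$. Thus $H$ has continuous partial derivatives $\partial_iH=\mathbf E\,m(A_i)$.

Fix $z$, and let $\theta$ attain the maximum in $A_0(z)$. If $a_\theta^0(z)\le a_{\theta^*}^0(z)$, then $A_0(z)=0$. Otherwise (4), with $\theta'=\theta^*$, gives $A_0(z)\le A_i(z)$ for one of the signs $i$. In both cases $A_0\le A_++A_-$. Hence $\tau\mapsto H(1-\tau,\tau,\tau)$ is non-decreasing, and $H(1,0,0)\le H(0,1,1)$. □

The interpolation follows the pattern of Slepian's Gaussian comparison argument. The statement was suggested by the result of Mourtada (2023) that the expected supremum of Gaussian likelihood ratios decreases under contractions.

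Returning to a sample of fixed size costs only a factor of two.

**Lemma 4** *Let $m=n\mu$, let $\Theta$ be finite, and suppose that $\zeta_\theta=\mu(e^{a_\theta})\in[1,\infty)$ for every $\theta$. Then*

$$\mathbf E\max_\theta w_\theta\prod_{i=1}^n\frac{e^{a_\theta(Z_i)}}{\zeta_\theta}\le2\,\mathbf E\max_\theta w_\theta\,\mathcal E(\xi,a_\theta).$$

**Proof** Extend $S$ to an infinite i.i.d. sequence, and let $\xi$ consist of its first $N$ terms, where $N\sim\mathrm{Poisson}(n)$ is independent of the sequence. Summing over the values of $N$ gives

$$\mathbf E\big[\mathcal E(\xi,a_\theta)\mathbf 1\{N\ge n\}\,\big|\,S\big]=\mathbf P\{\mathrm{Poisson}(n\zeta_\theta)\ge n\}\prod_{i=1}^n\frac{e^{a_\theta(Z_i)}}{\zeta_\theta}.$$

The probability is at least $1/2$, because $\zeta_\theta\ge1$ and the median of $\mathrm{Poisson}(n)$ is $n$ (Choi, 1994). Multiply by $w_\theta$, maximize over $\theta$, and move the maximum inside the conditional expectation. □

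## 5. Exponential Moments for Classes Defined by Convex Constraints

We first treat exponents that are affine in $\mathbf q$. The argument tracks the regularized maximizer as the points arrive, as in the online-learning approach to generalization (Kakade et al., 2008; Lugosi and Neu, 2023).

**Lemma 5** *Let $\omega$ be a modulus of $g$, and let $k\ge1$. Given functions $c,s,x$ on the space carrying $\xi$, put*

$$a_q=c+s\,f_q(x),\qquad\rho_q=\exp\{a_q+k\,\omega(\mathbf q,x,s/k)\}.$$

*If $Q\subset\Pi_g$ is finite and $m(\rho_q)<\infty$ for all $\mathbf q\in Q$, then*

$$\mathbf E\max_{\mathbf q\in Q}\exp\{\xi(a_q)-m(\rho_q-1)-kg(\mathbf q)\}\le1.$$

**Proof** By Definition 1(ii), $\rho_q$ is $e^c$ times the $k$th power of a positive convex function of $\mathbf q$, and is therefore convex. On the polytope $\operatorname{conv}Q$ it is dominated by $\sum_{\mathbf q'\in Q}\rho_{q'}$, so $m(\rho_q)$ is convex and continuous there. Define

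$$F_\tau(\mathbf q)=\xi_\tau(a_q)-\tau\,m(\rho_q-1)-kg(\mathbf q),\qquad\Phi_\tau=\max_{\operatorname{conv}Q}F_\tau .$$

Let $\mathbf q_\tau$ be the maximizer of the left limit $F_{\tau-}$ with lexicographically smallest barycentric coordinates. This is a predictable choice.

We have $\Phi_0\le0$. Between arrivals, $\Phi$ is Lipschitz with derivative $-m(\rho_{q_\tau}-1)$ almost everywhere. To bound the jumps, note that $F_{\tau-}+kg$ is concave. Comparing $\mathbf q_\tau$ with $(1-\varepsilon)\mathbf q_\tau+\varepsilon\mathbf q$ and letting $\varepsilon\downarrow0$ gives the usual three-point inequality

$$F_{\tau-}(\mathbf q)\le\Phi_{\tau-}-kD_g(\mathbf q,\mathbf q_\tau).$$

By Definition 1(i), applied with $s/k$, an arrival at $z$ therefore increases $\Phi$ by at most $\log\rho_{q_\tau}(z)$. It follows that

$$\Phi_1\le\sum_l\log\rho_{q_{\tau_l}}(z_l)-\int_0^1m(\rho_{q_\tau}-1)\,d\tau,$$

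and (3) yields $\mathbf Ee^{\Phi_1}\le1$. □

The three preceding results combine into an inequality for the loss of the mixture itself.

**Theorem 6** *Let Assumptions 1 and 2 hold, and let $\omega$ be a modulus of $g$. Fix $k\ge1$ and $\lambda>0$ with $\mathbf Ee^{\lambda R}<\infty$, and set*

$$\Lambda(\mathbf q)=\log\mathbf Ee^{\lambda(L(f_q)-\ell_q(Z))},\qquad J(\mathbf q)=\mathbf E\Big[e^{\lambda R(Z)}\sum_\pm\big(e^{k\omega(\mathbf q,X,\mp\lambda\kappa_\pm(Z)/k)}-1\big)\Big].$$

*Then*

$$\mathbf E\sup_{\mathbf q\in\Pi_g}\exp\big\{n\lambda\Gamma(\mathbf q)-n\Lambda(\mathbf q)-nJ(\mathbf q)-kg(\mathbf q)\big\}\le2.$$

**Proof** Posteriors with $J(\mathbf q)=\infty$ may be discarded. The remaining tuples $(\mathbf q,L(f_q),\Lambda(\mathbf q),J(\mathbf q),g(\mathbf q))$ have a countable dense subset, and $\hat L(f_q)$ is continuous in $\mathbf q$. By monotone convergence it is enough to consider a finite set $Q$ of posteriors.

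Let $m=n\mu$, $\bar L=\sup_{\mathbf q}L(f_q)$ and $R_0=R-\kappa B$. Put $w_q=e^{-nJ(\mathbf q)-kg(\mathbf q)}$ and

$$a_q^0=\lambda(\bar L-\ell_q),\qquad a_q^+=\lambda\big(R_0+\kappa_+(\bar h-f_q)\big),\qquad a_q^-=\lambda\big(R_0+\kappa_-(f_q-\underline h)\big).$$

These functions satisfy $a_q^0\le\lambda R_0\le a_q^\pm\le\lambda R$. If $a_q^0(z)>a_{q'}^0(z)$, Assumption 1 gives the first inequality of (4), with $i=+$ when $f_q(x)<f_{q'}(x)$ and with $i=-$ otherwise. Also, $\mu(e^{a_q^0})\ge1$ by Jensen's inequality, and

$$\prod_{i=1}^n\frac{e^{a_q^0(Z_i)}}{\mu(e^{a_q^0})}=e^{n\lambda\Gamma(\mathbf q)-n\Lambda(\mathbf q)}.$$

By Lemma 4 and Theorem 3, the expectation to be bounded is at most

$$2\,\mathbf E\max_{\mathbf q\in Q}w_q\,\mathcal E(\xi^+,a_q^+)\,\mathcal E(\xi^-,a_q^-).$$

Regard $(\xi^+,\xi^-)$ as one Poisson process, of intensity $m'$, on two copies of the sample space. The pair $(a_q^+,a_q^-)$ is then a function $a_q$ of the form required by Lemma 5, with $s=\mp\lambda\kappa_\pm$. Since $a_q\le\lambda R$, we have $m'(\rho_q-e^{a_q})\le nJ(\mathbf q)$. Lemma 5 shows that the last expectation is at most one. □

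## 6. Data-dependent Bounds

To make Theorem 6 explicit, we impose a condition of Bernstein type. Its boundedness requirements are relaxed in Section 6.1.

**Assumption 3** *There are constants $r,\beta>0$, functions $V_q(x)\in[0,\beta^2]$ and a modulus $\omega$ such that $R\le r$ and*

$$\omega(\mathbf q,x,s)\le\frac{s^2V_q(x)}{2(1-\beta|s|)}\qquad(|s|<1/\beta).$$

We write $V(\mathbf q)=\mathbf EV_q(X)$ and $b=r+2\kappa\beta$. The following is our main result.

**Theorem 7** *Let Assumptions 1–3 hold, and fix $v_0>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\mathbf q\in\Pi_g$, all $k\ge1$ and all positive $v\ge\sigma^2(\mathbf q)+\bar\kappa^2V(\mathbf q)/k$,*

$$L(f_q)\le\hat L(f_q)+\sqrt{\frac{2vK}{n}}+\frac{bK}{n},\tag{5}$$

*where $K=K_0+3\log K_0$ and*

$$K_0=kg(\mathbf q)+\log\frac{150}{\delta}+2\log(1+\log k)+2\log\big(1+|\log(v/v_0)|\big).$$

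**Proof** Let $0<\lambda<1/b$. Since $L(f_q)-\ell_q\le r$ and $e^t-1-t\le\frac12t^2e^{\max(t,0)}$,

$$\Lambda(\mathbf q)\le\tfrac12\lambda^2\sigma^2(\mathbf q)e^{\lambda r}\le\frac{\lambda^2\sigma^2(\mathbf q)}{2(1-\lambda b)}.$$

Put $y=\lambda\kappa\beta<1/2$ and $y_\pm=\lambda^2\kappa_\pm^2V_q(x)/(2k)\le y$. Assumption 3 gives $k\omega(\mathbf q,x,\mp\lambda\kappa_\pm/k)\le y_\pm/(1-y)$. As $e^t-1\le t/(1-t)$ on $[0,1)$, the corresponding summand in $J$ is at most $y_\pm/(1-2y)$. Consequently

$$J(\mathbf q)\le\frac{\lambda^2\bar\kappa^2V(\mathbf q)}{2k(1-\lambda r)(1-2y)}\le\frac{\lambda^2\bar\kappa^2V(\mathbf q)}{2k(1-\lambda b)}.$$

Set $\lambda=1/(\alpha^{-1}+b)$ with $\alpha>0$. Theorem 6 gives $\mathbf E\sup_{\mathbf q}e^{E(\mathbf q,\alpha,k)}\le2$, where

$$E(\mathbf q,\alpha,k)=\frac{n}{\alpha^{-1}+b}\left[\Gamma(\mathbf q)-\frac\alpha2\Big(\sigma^2(\mathbf q)+\frac{\bar\kappa^2V(\mathbf q)}{k}\Big)\right]-kg(\mathbf q).$$

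As before, the supremum may be taken over a fixed countable set, so it is jointly measurable in $(S,\alpha,k)$.

We now use the method of mixtures (Robbins, 1970). Let $\pi$ be the law of $(\alpha,k')=(\sqrt{2/(nv_0)}\,e^{T_1},e^{T_2})$, where $T_1$ and $T_2$ are independent, with densities $\frac12(1+|t|)^{-2}$ on $\mathbb R$ and $(1+t)^{-2}$ on $[0,\infty)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\int e^{E(\mathbf q,\alpha,k')}\,d\pi\le2/\delta\qquad\text{for all }\mathbf q.\tag{6}$$

Suppose that (5) fails for some $(\mathbf q,k,v)$, and let $\alpha_*=\sqrt{2K/(nv)}$. Then $n\Gamma(\mathbf q)>K(2/\alpha_*+b)$. Consider $\alpha=\theta\alpha_*$ with $e^{-1/\sqrt K}\le\theta\le1$, and $k\le k'\le k(1+1/K)$. Using $kg(\mathbf q)\le K$ and $(1-\theta)^2\le1/K$, we obtain

$$E(\mathbf q,\alpha,k')\ge K\,\frac{(2-\theta)/\alpha_*+b}{1/(\theta\alpha_*)+b}-k'g(\mathbf q)\ge K\theta(2-\theta)-kg(\mathbf q)-1\ge K-kg(\mathbf q)-2.$$

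These values of $\alpha$ correspond to an interval for $T_1$ of length $K^{-1/2}$, on which

$$1+|T_1|\le2+\tfrac12\log K+\tfrac12|\log(v/v_0)|\le2K^{1/4}\big(1+|\log(v/v_0)|\big).$$

Their probability is thus at least $[8K(1+|\log(v/v_0)|)^2]^{-1}$. Since $\log(1+1/K)\ge1/(K+1)$, the values of $k'$ have probability at least $[(K+2)(1+\log k)^2]^{-1}$. The integral in (6) is therefore at least

$$\frac{150}{8e^2\delta}\cdot\frac{K_0^3}{K(K+2)}.$$

Now $K_0\ge5$, so $K\le2K_0$ and $K(K+2)\le K_0^3$. Because $150>16e^2$, this contradicts (6). □

The parameter $v_0$ only fixes the unit of variance. The parameter $k$ trades the posterior variance against the constraint. To see its effect, put $u=\log(1/\delta)$, $w=\bar\kappa\sqrt{V(\mathbf q)}$ and $A=g(\mathbf q)$. Apart from the logarithmic corrections in $K$, the best leading term in (5) is $\Psi/\sqrt n$, where

$$\Psi(\sigma,w,A,u)=\inf_{k\ge1}\sqrt{2\Big(\sigma^2+\frac{w^2}{k}\Big)(kA+u)}=\begin{cases}w\sqrt{2A}+\sigma\sqrt{2u},&w^2u\ge\sigma^2A,\\[3pt]\sqrt{2(\sigma^2+w^2)(A+u)},&w^2u<\sigma^2A.\end{cases}\tag{7}$$

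### 6.1 Entropic Constraints

Let $g=D(\cdot\|\nu)$, and suppose that $B\le\beta$ and $R\le r$. The modulus of Lemma 2(b) is at most $\frac12s^2e^{\beta|s|}V_q(x)$, where

$$V_q(x)=\sum_jq_j\big(h_j(x)-f_q(x)\big)^2.$$

Assumption 3 follows, and Theorem 7 with $k=1$ is the bound (2).

When $\mathbf q$ is a point mass, $V(\mathbf q)=0$ and $\kappa$ disappears from the leading term. What remains is the leading term of Bernstein's inequality with a union bound. More generally, the whole bound is of order $K/n$ whenever $\sigma^2(\mathbf q)+\bar\kappa^2V(\mathbf q)$ is of that order.

The coefficient of the divergence improves even when neither variance is small. For a loss that is $\kappa$-Lipschitz on $\mathbb R$, apply the theorem to $\ell(y,t)-\ell(y,0)$, with $\kappa\le\bar\kappa$. The subtracted function does not depend on $\mathbf q$, and it is constant for margin losses. Then $\sigma^2(\mathbf q)\le\kappa^2\mathbf Ef_q^2$, so that

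$$\sigma^2(\mathbf q)+\bar\kappa^2V(\mathbf q)\le\bar\kappa^2\sum_jq_j\,\mathbf Eh_j^2\le\bar\kappa^2\Delta_{\mathcal H}^2.$$

Thus $2\kappa\Delta_{\mathcal H}$ in (1) is replaced by at most $\kappa\Delta_{\mathcal H}$ for monotone losses, and by at most $\sqrt2\kappa\Delta_{\mathcal H}$ for all losses.

Unbounded hypotheses and losses are handled by truncation.

**Theorem 8** *Let Assumption 1 hold and let $g=D(\cdot\|\nu)$. Put $U=\sup_{\mathbf q}|\ell_q|+\kappa B$, and assume $\mathbf EU^2<\infty$. Fix $t>0$ and set $\eta(t)=\mathbf E[U^2\mathbf 1\{U>t\}]$. With probability at least $1-\delta$, for all $\mathbf q\in\Pi_g$, $k\ge1$ and positive $v\ge(\sigma(\mathbf q)+\sqrt{\eta(t)})^2+\bar\kappa^2V(\mathbf q)/k$,*

$$\Gamma(\mathbf q)\le\sqrt{\frac{2vK}{n}}+\frac{4tK}{n}+\frac{\eta(t)}{t}+\hat{\mathbf E}_n[U\mathbf 1\{U>t\}],$$

*with $K$ as in Theorem 7. The last term may be omitted if $\ell\ge0$.*

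**Proof** Regard the whole pair $z$ as both input and label, and multiply the loss and the hypotheses by $\mathbf 1\{U\le t\}$. Theorem 7 applies with $r=2t$ and $\kappa\beta=t$, so $b=4t$. Truncation does not increase $V(\mathbf q)$, and it increases $\sigma(\mathbf q)$ by at most $\sqrt{\eta(t)}$. The discarded part of $L(f_q)$ is at most $\eta(t)/t$. The discarded part of $-\hat L(f_q)$ is at most the last term, and is non-positive if $\ell\ge0$. □

For each fixed $\varepsilon>0$ we have $\eta(\varepsilon\sqrt n)\to0$. Hence we can choose $t_n=o(\sqrt n)$ with $n\eta(t_n)/t_n^2\to0$. For fixed $K$, the two middle terms are then $o(n^{-1/2})$, and the last term vanishes with probability tending to one. The leading term therefore persists under a second moment condition alone. That condition holds whenever $\Delta_{\mathcal H}<\infty$ and the loss has a sub-Gaussian envelope.

### 6.2 Norm-Based Constraints

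Let $g$ be $1$-strongly convex, and suppose that $\|\mathbf h(x)\|_*\le\beta$ and $R\le r$. By Lemma 2(c), Theorem 7 holds with $V(\mathbf q)=\Delta^2=\mathbf E\|\mathbf h(X)\|_*^2$. In the first regime of (7), its leading term is

$$\bar\kappa\Delta\sqrt{\frac{2g(\mathbf q)}n}+\sigma(\mathbf q)\sqrt{\frac{2\log(1/\delta)}n}.$$

This regime can be enlarged by replacing $g$ with $cg$ for a fixed $c<1$, which replaces $V$ by $V/c$ and $\beta$ by $\beta/\sqrt c$. For $g=\frac12\|\mathbf q\|_2^2$, Theorem 13 of Meir and Zhang has $2\kappa$ in place of $\bar\kappa$, and the envelope constant $M$ in place of $\sigma(\mathbf q)$.

### 6.3 Lower Bounds

For monotone losses and the entropic constraint, neither regime of (7) can be improved.

**Theorem 9** *Fix $\sigma,w,A,u>0$ and $\varepsilon\in(0,1)$, and let $\ell(y,t)=-t$, so that $\bar\kappa=1$. For every sufficiently large $T$ there are a distribution $\mu$ and a finite class bounded by $\sigma+w$, with uniform prior $\nu$, for which the following holds for all large $n$. With probability greater than $e^{-Tu}$, some $\mathbf q$ satisfies*

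$$D(\mathbf q\|\nu)\le TA,\qquad\sigma^2(\mathbf q)\le\sigma^2+\varepsilon,\qquad V(\mathbf q)\le w^2,$$

*and*

$$\Gamma(\mathbf q)\ge(1-\varepsilon)\,\Psi(\sigma,w,TA,Tu)/\sqrt n.$$

**Proof** Let $d=\max\{0,(\sigma^2A-w^2u)/(\sigma^2+w^2)\}<A$. In both regimes of (7),

$$\Psi(\sigma,w,TA,Tu)=\sigma\sqrt{2T(u+d)}+w\sqrt{2T(A-d)}.$$

Put $M_1=\lfloor e^{Td}\rfloor$, $M_2=\lfloor e^{T(A-d)}\rfloor$ and $p=\lceil w^2/\varepsilon\rceil$. Let $X$ consist of independent uniform signs $\zeta_i$ and $\zeta'_{lj}$, for $i\le M_1$, $l\le p$ and $j\le M_2$. Define $h_{ilj}(X)=\sigma\zeta_i+w\zeta'_{lj}$.

Choose $\hat\imath$ to maximize $\hat{\mathbf E}_n\zeta_i$, and $\hat\jmath_l$ to maximize $\hat{\mathbf E}_n\zeta'_{lj}$. Let $\mathbf q$ be uniform on the $p$ triples $(\hat\imath,l,\hat\jmath_l)$. Then $D(\mathbf q\|\nu)=\log(M_1M_2)\le TA$, $\sigma^2(\mathbf q)=\sigma^2+w^2/p$ and $V(\mathbf q)\le w^2$. By the central limit theorem, $\sqrt n\,\Gamma(\mathbf q)$ converges in law to

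$$\sigma\max_iG_i+\frac wp\sum_{l=1}^p\max_jG'_{lj},$$

where all the $G_i$ and $G'_{lj}$ are independent standard Gaussians.

As $T\to\infty$, the $p$ maxima in the sum all exceed $(1-\varepsilon)\sqrt{2T(A-d)}$ with probability tending to one. Independently, the first maximum exceeds $(1-\varepsilon)\sqrt{2T(u+d)}$ with probability at least

$$\tfrac12\min\big\{1,\ M_1e^{-(1-\varepsilon)^2T(u+d)-o(T)}\big\}.$$

For large $T$ this is more than $2e^{-Tu}$, which proves the claim. □

With $\delta=e^{-Tu}$ and fixed $k,v$, the corrections in $K$ are $O(\log T)$. The ratio of the upper bound (5) to this lower bound therefore tends to one as $n\to\infty$, then $T\to\infty$, then $\varepsilon\to0$.

The distinction between $\bar\kappa$ and $\kappa$ is also necessary. The following is proved in Appendix B.

**Proposition 10** *For non-monotone $\kappa$-Lipschitz losses, Theorem 7 is false with $\kappa$ in place of $\bar\kappa$, already for the entropic constraint.*

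### 6.4 Binary Classification

For bounded losses, the variances can be replaced by observable quantities. Let $\hat V(\mathbf q)=\hat{\mathbf E}_nV_q(X)$, with $V_q$ as in Section 6.1.

**Theorem 11** *Let Assumption 1 hold, with $0\le\ell\le1$ and $B\le\beta$. Put $b=1+3\kappa\beta$ and*

$$K_1=D(\mathbf q\|\nu)+\log(300/\delta)+2\log(1+\log n),\qquad\epsilon=(K_1+3\log K_1)/n.$$

*With probability at least $1-\delta$, every $\mathbf q$ with finite divergence satisfies*

$$L(f_q)\le\hat L(f_q)+\sqrt{2\epsilon\big(\hat L(f_q)+\bar\kappa^2\hat V(\mathbf q)\big)}+9b\epsilon.$$

**Proof** We suppress the argument $\mathbf q$. Let $v'$ be any number in $[\sigma^2+\bar\kappa^2V,\,b^2]$. Apply Theorem 7 at level $\delta/2$, with $k=1$, $v_0=b^2$ and $v=\max(v',b^2/n)$. Since $n\epsilon\ge2$, we obtain

$$L-\hat L\le\sqrt{2\epsilon v'}+2b\epsilon.\tag{8}$$

As $\sigma^2\le L$, we may take $v'=L+\bar\kappa^2V$. Put $a=(\hat L+\bar\kappa^2V)^{1/2}$. Then (8) reads $v'\le a^2+\sqrt{2\epsilon v'}+2b\epsilon$, whence $\sqrt{v'}\le a+\sqrt{2\epsilon}+\sqrt{2b\epsilon}$. Substituting back gives

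$$L-\hat L\le a\sqrt{2\epsilon}+6b\epsilon.\tag{9}$$

Next apply (8) to the $[0,1]$-valued hypotheses $(h_j-h_l)^2/\beta^2$, with loss $\ell(y,t)=t$, prior $\nu\otimes\nu$ and posterior $\mathbf q\otimes\mathbf q$. In this problem the range parameter is $4$, and $\epsilon$ is at most doubled. The true and empirical losses are $W=2V/\beta^2$ and $\hat W=2\hat V/\beta^2$, and the two variances sum to at most $W$. Thus, with probability at least $1-\delta/2$,

$$W\le\hat W+2\sqrt{\epsilon W}+16\epsilon.$$

This gives $\sqrt W\le\sqrt{\hat W}+6\sqrt\epsilon$, and so $\bar\kappa\sqrt V\le\bar\kappa\sqrt{\hat V}+2b\sqrt\epsilon$. Hence $a\le(\hat L+\bar\kappa^2\hat V)^{1/2}+2b\sqrt\epsilon$, and (9) completes the proof. □

Suppose that labels and hypotheses take the values $\pm1$. Fix $\gamma\in(0,1]$, and let $\hat L_\gamma$ be the fraction of sample points with $Y_if_q(X_i)\le\gamma$. Applying Theorem 11 to the ramp loss, for which $\bar\kappa=\kappa=1/\gamma$, yields

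$$\mathbf P\{Yf_q(X)\le0\}\le\hat L_\gamma+\sqrt{2\epsilon\left(\hat L_\gamma+\frac{\hat{\mathbf E}_n[1-f_q(X)^2]}{\gamma^2}\right)}+\frac{63\,\epsilon}{\gamma}.$$

In the square-root term, a small margin is penalized only in proportion to the observed disagreement among the voters.

## 7. Conclusion

We have shown that the generalization error of a Bayesian mixture is governed by the variance of its loss and the variance of its posterior, in place of the class-wide quantities in the theorem of Meir and Zhang. For monotone losses and the entropic constraint, (7) is the exact worst-case leading term.

Two questions remain. For non-monotone Lipschitz losses, the best multiple of $\kappa$ that can replace $\bar\kappa$ lies in $(1,\sqrt2]$, and we have not determined it. It would also be useful to combine the present bound with those that exploit flat regions of the loss, without giving up the optimal constant.

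## Appendix A. Proof of Lemma 2

Property (ii) is immediate in each case: the function is the exponential of a continuous affine function in (a) and (c), and is linear in (b). We verify (i), writing $\mathbf t=s\mathbf h(x)$.

(a) Let $\varepsilon\le1/2$ and $c=\varepsilon/(1-\varepsilon)$. Apply Fenchel's inequality to $(\mathbf q',\mathbf r+\mathbf t)$ and to $(\mathbf q,\mathbf r-c\mathbf t)$, and use $g^*(\mathbf r-c\mathbf t)\le(1-c)g^*(\mathbf r)+cg^*(\mathbf r-\mathbf t)$. This gives

$$\varepsilon g(\mathbf q')+(1-\varepsilon)g(\mathbf q)\ge\langle\mathbf q_\varepsilon,\mathbf r\rangle-g^*(\mathbf r)+\varepsilon\big[\langle\mathbf q'-\mathbf q,\mathbf t\rangle-2u_{g^*}(\mathbf t)\big].$$

Take the supremum over $\mathbf r$, use $g^{**}=g$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$.

(b) The numerator in the definition of $D_g$ equals $\varepsilon D(\mathbf q'\|\mathbf q_\varepsilon)+(1-\varepsilon)D(\mathbf q\|\mathbf q_\varepsilon)$. By lower semicontinuity, $D_g(\mathbf q',\mathbf q)\ge D(\mathbf q'\|\mathbf q)$. Now use the variational inequality $\langle\mathbf q',\mathbf t\rangle\le D(\mathbf q'\|\mathbf q)+\log\sum_jq_je^{t_j}$.

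(c) Strong convexity gives $D_g(\mathbf q',\mathbf q)\ge\frac12\|\mathbf q'-\mathbf q\|^2$, while $\langle\mathbf q'-\mathbf q,\mathbf t\rangle\le\frac12\|\mathbf q'-\mathbf q\|^2+\frac12\|\mathbf t\|_*^2$. □

## Appendix B. Proof of Proposition 10

We begin with a scalar example. Let $N_0\sim\mathrm{Poisson}(p)$ and $N_1\sim\mathrm{Poisson}(1)$ be independent. Put $U=N_1-1$, and let $\varsigma=1$ if $U\ge1$ and $\varsigma=-1$ otherwise. For $a\ge l\ge1$, define the $1$-Lipschitz functions

$$\psi_0(t)=|t-1|,\qquad\psi_1(t)=t-2\max(-l,\min(t,l)).$$

Let $T=T(N_0,N_1)$ equal $-\min(U,l)$ if $N_0=0$, and $a\varsigma$ otherwise. Set $\Xi=\mathbf E[a(N_0-p)\psi_0(T)+U\psi_1(T)]$. Conditioning on whether $N_0=0$ gives

$$\Xi-\tfrac12\mathbf ET^2\ge ape^{-p}(a-\mathbf E\varsigma-1)+(1-e^{-p})\Big((a-2l)\mathbf E[U\varsigma]-\frac{a^2}2\Big)+\frac{e^{-p}}2\big(1-\mathbf E(U-l)_+^2\big).$$

Take $p=\theta/a$ and let $a\to\infty$. Since $\mathbf E[(U-1)\varsigma]=\mathbf E|N_1-2|=6/e-1$, the right side minus $(pa^2+1)/2$ converges to

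$$\theta(6/e-2)-\tfrac34\theta^2-\tfrac12\mathbf E(U-l)_+^2.$$

This is positive for $\theta=1/10$ and large $l$. We may therefore fix $a,p,l$ such that $\Xi>\frac12(\mathbf ET^2+pa^2+1)$, and then

$$c=\frac{\Xi}{\sqrt{(pa^2+1)\,\mathbf ET^2}}>1.$$

We now embed many copies of this example in a learning problem. Fix $A>0$, and put $d=\lceil n/(1+p)\rceil$ and $\varepsilon=\sqrt{2A/(d\,\mathbf ET^2)}$. Let $X=(I,Y)$, where $I$ is uniform on $\{1,\ldots,d\}$ and $Y\in\{0,1\}$ is independent of $I$, with $\mathbf P\{Y=0\}=p/(1+p)$. With $a_0=a$ and $a_1=1$, define

$$h_{\boldsymbol\zeta}(X)=a_Y\zeta_I\quad(\boldsymbol\zeta\in\{\pm1\}^d),\qquad\ell(y,t)=-\varepsilon a_y\,\psi_y\big(t/(\varepsilon a_y)\big),$$

and let $\nu$ be uniform. The loss is $1$-Lipschitz, and $b$ is bounded as $n\to\infty$.

Let $N_{iy}$ count the sample points equal to $(i,y)$, and put $T_i=T(N_{i0},N_{i1})$. For large $n$, let $\mathbf q$ be the product measure under which $\zeta_i$ has mean $\varepsilon T_i$. Then

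$$\Gamma(\mathbf q)=\frac\varepsilon n\sum_{i,y}a_y(N_{iy}-\mathbf EN_{iy})\psi_y(T_i),\qquad D(\mathbf q\|\nu)=\sum_i\Big(\frac{\varepsilon^2T_i^2}2+O(\varepsilon^4)\Big).$$

The counts at any two values of $i$ converge, with all moments, to independent copies of $(N_0,N_1)$. Chebyshev's inequality thus gives a law of large numbers for both sums. With $\Delta^2=(pa^2+1)/(1+p)$, we obtain in probability

$$D(\mathbf q\|\nu)\to A,\qquad\sqrt n\,\Gamma(\mathbf q)\to c\,\Delta\sqrt{2A}.$$

Moreover $V(\mathbf q)\le\Delta^2$ and $\sigma(\mathbf q)=O(\varepsilon)$.

If Theorem 7 held with $\kappa=1$ in place of $\bar\kappa$, we could take $k=1$, $\delta=1/2$ and $v=v_0=c\Delta^2$. Letting $n\to\infty$ would give $c^2A\le c\,(A+O(\log A))$, which is false for large $A$. □
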